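# Higher-Order Derivatives Accelerate the Computation of Holomorphic Fixed Points: The Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang and Ryu proved that derivatives of any fixed order cannot improve Picard's worst-case rate $q^N$ on smooth contractions. We determine what derivatives are worth for holomorphic self-maps. If $F$ maps the unit ball of a complex normed space into the ball of radius $q$, the minimax error after $N$ rounds of order-$p$ queries is exactly $q^{1+(p+1)+\cdots+(p+1)^N}$. For self-maps of convex domains with aspect ratio $\sigma$, the minimax residual is $(p+1)^{-(\alpha+o(1))N}$, where $\alpha=\frac2\pi\arcsin\frac1\sigma$. With one query per round, the complexity on the polydisc is $\Theta(\log(1/\varepsilon))$ for every fixed $p\ge1$. For real contractions that preserve a complex tube, we determine the complexity up to logarithmic factors in the Euclidean and maximum norms. All upper bounds are independent of the dimension.

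## 1 Introduction

Let $B$ be the open unit ball of a complex normed space, and let $F\colon B\to B$ be holomorphic with $\sup\|F\|\le q<1$. We study the problem

$$\text{find } x_\star\in B \text{ with } F(x_\star)=x_\star .$$

There is exactly one solution [9], and Picard iteration approaches it at a rate of order $q^N$. Many fixed-point equations come from holomorphic self-maps of convex domains. Examples include the generating functions of branching processes, the matrix equations of free probability [11], and real contractions built from softplus or log-sum-exp (Section 5).

Jang and Ryu [1] asked whether a method that sees $F(x),DF(x),\dots,D^pF(x)$ can beat Picard iteration. For smooth real contractions they showed that it cannot. Their instance puts the solution far away relative to the smoothness scale. When the initial distance and the smoothness constant are both fixed, derivatives do help, but only polynomially: the optimal residual for nonexpansive maps is $N^{-(3p+2)/2}$ up to logarithms [2].

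We show that for holomorphic self-maps the gain is exponential, and we find its exact size.

**Contributions.** Our methods are deterministic and work in rounds, with a batch of queries in each round.

1. *The exact error.* For the problem above, the minimax error after $N$ rounds is
$$q^{\,1+(p+1)+(p+1)^2+\cdots+(p+1)^N},$$
including the leading constant (Theorem 2.1). Setting $p=0$ gives Picard's rate.

2. *The exact residual rate.* For holomorphic self-maps of convex domains $D$ with $B\subset D\subset\sigma B$, the number of rounds needed for residual $\varepsilon$ is
$$(1+o(1))\,\frac{\pi}{2\arcsin(1/\sigma)}\cdot\frac{\log(1/\varepsilon)}{\log(p+1)}.$$
Batches of size $O(\log(1/\varepsilon))$ come arbitrarily close to this constant (Theorem 3.1). Without derivatives, $\Omega(1/\varepsilon)$ rounds are needed.

3. *One query per round.* On the polydisc, a Newton method in Möbius coordinates reaches residual $\varepsilon$ with $O(\log(1/\varepsilon))$ Jacobian queries. This is optimal for every fixed oracle order (Theorem 4.1).

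4. *Real contractions.* Suppose a $q$-contraction of $\mathbb R^n$ extends to a holomorphic self-map of a tube of width $w$, and the initial distance is at most $R$. Up to logarithms, its query complexity is $\min\{(1-q)^{-1},(R/w)^{2/3}\}$ in the Euclidean norm and $\min\{(1-q)^{-1},R/w\}$ in the maximum norm (Theorem 5.1).

### 1.1 Proof sketch

The lower bounds use the chain of [1] with a holomorphic link. On the disc the link is $\varphi(z)=qz^{p+1}$. It is invisible to an order-$p$ query at zero, and $N$ applications send $q$ to $q^{1+(p+1)+\cdots+(p+1)^N}$.

The upper bounds follow the solution of $y=tF(y)$. This is a bounded holomorphic function of the *complex* parameter $t$. Near $t=0$, one order-$p$ correction turns an error $O(t^d)$ into an error $O(t^{1+(p+1)d})$, which is the same recursion as in the chain. A Poisson-kernel identity then carries the information to the target parameter with no loss.

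On a convex domain, the path is holomorphic in a sector of half-angle $\arcsin(1/\sigma)$ at $t=1$. We alternate rational extrapolation with correction and advance by almost $\log(p+1)$ in hyperbolic distance per round. That is exactly the distance lost in one link of the chain.

On the polydisc, the moduli of the normalized Jacobian entries define a killed Markov chain. The nonlinearity of $F$ is bounded by the variance of one step of this chain. The variances telescope, so Newton's method has a basin of constant size in a suitable norm.

### 1.2 Prior work

**Fixed-point oracle complexity.** Park and Ryu [6] found the exact value-oracle residual in Hilbert space. Jang and Ryu [1] extended the lower bounds to derivative oracles. Jiang and Yoon [2] settled the complexity under finite smoothness up to logarithms, and [3, 4] obtained the same exponent for monotone variational inequalities. For convex minimization, Dorn [5] showed that an oracle of fixed order keeps a polynomial complexity however many derivatives the objective has. Resisting oracles go back to [7], and the model with batches to [8].

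**Holomorphic fixed points.** Existence and convergence are classical, as is the use of the equation $y=tF(y)$ [9, 10]. Quantitative estimates for Picard iteration in free probability appear in [11, 12]. Newton's method has strong global guarantees for polynomial systems with nonnegative coefficients [13, 14], and those proofs rely on positivity. We know of no earlier minimax theory for holomorphic self-maps.

**Techniques used here.** Our corrector is the Schröder iteration [15]. Multiplying the order of a power-series solution by Newton steps is standard [16]. The recovery formulas in Sections 2.3 and 3.1 are classical in kind [17, 18], as is predictor–corrector continuation [19]. The norm in Section 4 was suggested by BMO estimates for quadratic backward stochastic equations [20]. The exponent $2/3$ in Section 5 is familiar from ball-oracle acceleration [21], and extrapolated warm starts are used in [3, 5].

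### 1.3 Notation and definitions

All spaces are finite-dimensional. Write $B$ for the open unit ball, $\mathbb D$ for the unit disc, and $S=\{s:|\operatorname{Im}s|<\pi/2\}$. The map $s\mapsto\tanh(s/2)$ takes $S$ conformally onto $\mathbb D$. For an oracle order $p$, put
$$k=p+1,\qquad d_N=1+k+\cdots+k^N .$$

For $\sigma\ge1$, let $\mathcal H_\sigma$ be the class of holomorphic maps $F\colon D\to\overline D$, where $D$ is an open convex subset of a complex normed space and $B\subset D\subset\sigma B$.

An *order-$p$ query* at $x\in D$ returns $F(x),\dots,D^pF(x)$. A *Jacobian query* has order one. A *method with $N$ rounds and batch size $M$* chooses at most $M$ points in each round, as a function of the earlier answers. It then outputs a point $\hat x$, which must lie in $D$ when the residual $\|\hat x-F(\hat x)\|$ is measured. The batch size may not depend on the dimension, and arithmetic is exact and free. The case $M=1$ is the model of [1]. The lower bounds hold even when the method is told $D$.

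Besides the Cauchy estimates and the Schwarz lemma, we use two standard facts.

* **Earle–Hamilton theorem [9].** Let $f$ be a holomorphic self-map of a bounded domain whose image has positive distance from the complement of the domain. Then $f$ has a unique fixed point, and all orbits converge to it.
* **Schwarz–Pick inequality.** If $f$ is holomorphic on $\prod_j r_j\mathbb D$ and $|f|\le\tilde r$, then
$$\sum_j|\partial_jf(a)|\Big(r_j-\frac{|a_j|^2}{r_j}\Big)\le \tilde r-\frac{|f(a)|^2}{\tilde r}.\tag{1}$$

**Organization.** Sections 2–5 prove the four results in the order listed. Section 6 records what remains open.

## 2 Exact fixed-point error for contractive maps

**Theorem 2.1.** *Let $p,N\ge1$ and $q\in(0,1)$.*

(i) *For every $\varepsilon>0$ there is an order-$p$ method with $N$ rounds and batch size $d_N$ such that, in every complex normed space and for every holomorphic $F\colon B\to q\overline B$,*
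$$\|\hat x-x_\star\|\le(1+\varepsilon)\,q^{d_N}.$$

(ii) *For every $M$ there is an $n$ such that every order-$p$ method on $\ell_\infty^n$ with $N$ rounds and batch size $M$ has*
$$\|\hat x-x_\star\|\ge q^{d_N}$$
*for some polynomial map $F\colon B\to q\overline B$. This part also holds for $p=0$.*

**Corollary 2.2.** *For $p\ge1$ and $0<\varepsilon<q$, the optimal number of rounds for error $\varepsilon$ is*
$$\log_{p+1}\frac{\log(1/\varepsilon)}{\log(1/q)}+O(1).$$

The method in (i) uses large batches and very small parameters. Section 3 gives a method with logarithmic batches. Both proofs rest on the next two lemmas.

### 2.1 The anchored path and its corrector

Let $F\in\mathcal H_\sigma$. Say that $t\in\mathbb C$ has *margin* $\gamma\in(0,1]$ if $t\overline D+\gamma B\subset D$. Such a $t$ satisfies $|t|\le1$. By convexity, a real $t\in[0,1)$ has margin $1-t$.

**Lemma 2.3.** *Let $t$ have margin $\gamma$, and put $\kappa=32\sigma^3/\gamma^4$.*

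(i) *The map $tF$ has a unique fixed point $y(t)\in D$. The function $y$ is holomorphic on every open set of parameters with positive margins.*

(ii) *Every $x\in D$ satisfies $\|x-y(t)\|\le 2\sigma\|x-tF(x)\|/\gamma$.*

(iii) *If $\kappa\|x-y(t)\|\le1$, then $x\in D$, and one order-$p$ query at $x$, with $p\ge1$, determines a point $\mathsf C_t(x)$ such that*
$$\kappa\|\mathsf C_t(x)-y(t)\|\le|t|\,\big(\kappa\|x-y(t)\|\big)^{k}.$$
*For $p=1$, $\mathsf C_t$ is the Newton step for $x-tF(x)=0$.*

*Proof.* For $e\in\gamma B$, the Earle–Hamilton theorem gives a unique fixed point $H(e)$ of $tF+e$. It is the limit of the Picard iterates from $0$, which are uniformly bounded and holomorphic in $e$. By Vitali's theorem, $H$ is holomorphic. The same argument in the variable $t$ proves (i), with $y(t)=H(0)$.

Put $G=I-tF$. Then $G\circ H$ is the identity on $\gamma B$. By uniqueness, $x=H(G(x))$ whenever $\|G(x)\|<\gamma$, and in that case (ii) is the Schwarz lemma for $H-H(0)$. Otherwise (ii) follows from $\operatorname{diam}D\le2\sigma$.

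For (iii), write $y=y(t)$ and $e=G(x)$. We have $y+\gamma B\subset D$, and $\|G\|\le2\sigma$ on $D$. The Schwarz lemma gives
$$r:=\frac{2\|e\|}{\gamma}\le\frac{4\sigma\|x-y\|}{\gamma^2}\le\frac12 .$$
The function $h(\zeta)=H((1-\zeta)e)$ is therefore holomorphic for $|\zeta|\le1/r$, with $h(0)=x$ and $h(1)=y$. Let $\mathsf C_t(x)$ be its Taylor polynomial of degree $p$ at $0$, evaluated at $1$. Since $H$ is the local inverse of $G$, the query determines this point.

The identity $h(\zeta)=(1-\zeta)e+tF(h(\zeta))$ shows that the Taylor coefficient of order $j\ge2$ has norm at most $|t|\sigma r^j$. Hence $\|\mathsf C_t(x)-y\|\le2|t|\sigma r^k$. This proves (iii), because $2\sigma(4\sigma/\gamma^2)^k\le\kappa^{k-1}$ for $k\ge2$. ∎

### 2.2 The holomorphic chain map

Let $\Omega=-\Omega$ be a convex planar domain. Let $\varphi\colon\Omega\to\Omega$ be holomorphic, with $\varphi^{(j)}(0)=0$ for $0\le j\le p$. Choose $c_1\in\Omega$ and set $c_{i+1}=\varphi(c_i)$.

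Given $N$, $M$ and $m\ge N+1$, split $x\in\mathbb C^n$ into blocks $x^{(1)},\dots,x^{(m)}$, each of dimension $2NM+3$. For real vectors $u_i,v_i$ with $u_i^\top v_i=1$, define
$$F(x)=\Big(c_1v_1,\ \varphi(u_1^\top x^{(1)})v_2,\ \dots,\ \varphi(u_{m-1}^\top x^{(m-1)})v_m\Big).\tag{2}$$
Its unique fixed point is $x_\star=(c_1v_1,\dots,c_mv_m)$.

We use two versions.

* In the *maximum-norm version*, $\|u_i\|_1=1$ and $v_i$ is a sign vector. Then $F$ maps $\Omega^n$ into itself.
* In the *Euclidean version*, $u_i=v_i$ is a unit vector and $\Omega=\{|\operatorname{Im}z|<w\}$. Then $F$ is defined on $\{\|\operatorname{Im}x\|_2<w\}$.

**Lemma 2.4.** *In either version, for every order-$p$ method with $N$ rounds and batch size $M$, the vectors can be chosen so that*
$$\|\hat x-x_\star\|\ge\|(c_{N+1},\dots,c_m)\|.$$

*Proof.* When the batch of round $j$ is announced, choose a normalized real $u_j$ that annihilates the $j$-th blocks of all queries so far. These are at most $2NM$ real linear conditions. Choose a matching $v_j$. Answer with the first $j$ blocks of (2), which are now specified, and with zero in the other blocks.

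After the output is announced, choose each $u_i$ with $i>N$ to annihilate the $i$-th blocks of all queries and of $\hat x$. Again choose a matching $v_i$.

If $x$ was queried in round $j$ and $i\ge j$, then $u_i^\top x^{(i)}=0$. Block $i+1$ of (2) and its first $p$ derivatives therefore vanish at $x$, so all answers agree with the final map. For $i>N$ we have $u_i^\top(x_\star-\hat x)^{(i)}=c_i$, which gives the bound. ∎

### 2.3 Proof of the exact error bound

*Proof of Theorem 2.1.* For (ii), apply Lemma 2.4 in the maximum norm with $\Omega=\mathbb D$, $\varphi(z)=qz^k$, $c_1=q$ and $m=N+1$. Then $\|F\|\le q$ and $c_{N+1}=q^{d_N}$.

For (i), apply Lemma 2.3 to $F/q\in\mathcal H_1$. Every $t\in\mathbb D$ has margin $1-|t|$. Thus
$$y(t)=\sum_{m\ge0}y_mt^m$$
maps $\mathbb D$ into $B$, with $\|y_m\|\le1$, $\|y(t)\|\le|t|$ and $y(q)=x_\star$.

Put $d=d_N$, $\kappa=512$ and $t_j=re^{2\pi ij/d}$ for $0\le j<d$, where $0<r\le1/\kappa$. Each $t_j$ has margin $1/2$. Starting from $0$, apply $\mathsf C_{t_j}$ a total of $N$ times, for all $j$ in parallel, and call the result $x_j$. Since $d_{l+1}=1+kd_l$, Lemma 2.3(iii) gives inductively
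$$\kappa\|x_j-y(t_j)\|\le(\kappa r)^{d}.$$
For $0\le m<d$, define $\hat y_m=d^{-1}\sum_jt_j^{-m}x_j$. With exact values this sum would equal $\sum_{l\ge0}y_{m+ld}r^{ld}$. Hence
$$\|\hat y_m-y_m\|\le r^{-m}(\kappa r)^d+\frac{r^d}{1-r^d}\le(\kappa^d+2)r .$$

The method outputs $\hat x=\sum_{m<d}(1-q^{2(d-m)})q^m\hat y_m$. For the true coefficients,
$$y(q)-\sum_{m<d}(1-q^{2(d-m)})q^my_m=q^d\sum_{m\ge0}q^{|m-d|}y_m .$$
The last sum is the limit, as $\rho\uparrow1$, of
$$\frac1{2\pi}\int_0^{2\pi}P_q(\theta)\,e^{-id\theta}\,y(\rho e^{i\theta})\,d\theta,\qquad P_q(\theta)=\sum_{l\in\mathbb Z}q^{|l|}e^{il\theta}.$$
The Poisson kernel $P_q$ is positive with mean one, so the sum has norm at most one. Therefore $\|\hat x-x_\star\|\le q^d+d(\kappa^d+2)r$. A sufficiently small $r$, depending only on $d,q,\varepsilon$, proves (i). ∎

## 3 Exact residual rate on convex domains

We now drop the factor $q$. A fixed point need not exist in $D$, so we measure the residual.

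**Theorem 3.1.** *Let $p\ge1$, $\sigma\ge1$ and $0<\varepsilon\le1/2$. Put*
$$\alpha=\frac2\pi\arcsin\frac1\sigma,\qquad \ell=\log\frac{2\sigma}{\varepsilon}.$$

(i) *Residual $\varepsilon$ can be guaranteed on $\mathcal H_\sigma$ with $O(\sigma\ell)$ rounds of $O(\ell)$ Jacobian queries. The constants are absolute.*

(ii) *For every $\eta>0$ and all sufficiently small $\varepsilon$, it can be guaranteed by an order-$p$ method with batch size $O_{p,\eta}(\ell)$ and at most*
$$(1+\eta)\frac{\log(1/\varepsilon)}{\alpha\log(p+1)}\quad\text{rounds.}$$

(iii) *Every order-$p$ method with $N$ rounds, of any batch size, has*
$$\|\hat x-F(\hat x)\|\ge\frac{(p+1)^{-\alpha N}}{180\,\sigma^2(N+1)}$$
*for some $F\in\mathcal H_\sigma$ on a domain in some $\ell_\infty^n$. This part also holds for $p=0$.*

**Corollary 3.2.** *For $p\ge1$, the minimax residual $\mathcal R_N$ on $\mathcal H_\sigma$ after $N$ rounds satisfies $\mathcal R_N^{1/N}\to(p+1)^{-\alpha}$.*

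The methods need no knowledge of $D$ beyond $\sigma$.

### 3.1 Extrapolation along the path

**Lemma 3.3.** *Let $t(s)=1/(1+e^{-\alpha s})$. Then $Y(s)=y(t(s))$ is a holomorphic map from $S$ to $D$.*

*Proof.* Let $\lambda=e^{\alpha s}$, so that $|\arg\lambda|<\arcsin(1/\sigma)$. Then $t(s)=1-\mu+\mu u$, where
$$\mu=\frac1{1+\operatorname{Re}\lambda}\in(0,1),\qquad u=\frac{i\operatorname{Im}\lambda}{1+\lambda},\qquad |u|<\frac1\sigma .$$
For $z\in\overline D$ and $\|e\|<\mu(1-\sigma|u|)$, the point $uz+e/\mu$ lies in $B$. By convexity,
$$t(s)z+e=(1-\mu)z+\mu(uz+e/\mu)\in D .$$
Thus $t(s)$ has positive margin, and Lemma 2.3(i) applies. ∎

For $0\le j<M$, define the nodes $z_j=-j/(2M)$ and $\tau_j=2\operatorname{artanh}z_j\in(-\log3,0]$.

**Lemma 3.4.** *For $0<s\le h$ there are real weights $\lambda_j(s)$ with $\sum_j|\lambda_j(s)|\le e^{3M}$ such that every holomorphic $Y\colon S\to\sigma B$ satisfies*
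$$\Big\|Y(s)-\sum_j\lambda_j(s)Y(\tau_j)\Big\|\le\sigma\exp\Big(h-\tfrac23Me^{-h}\Big).$$

*Proof.* Put $z=\tanh(s/2)$, $f(\zeta)=Y(2\operatorname{artanh}\zeta)$, and
$$b(\zeta)=\prod_j\frac{\zeta-z_j}{1-z_j\zeta},\qquad\lambda_j=\frac{b(z)}{b'(z_j)(z-z_j)} .$$
For $\rho$ close to $1$, the residue theorem gives
$$f(z)-\sum_j\lambda_jf(z_j)=\frac{b(z)}{2\pi i}\oint_{|\zeta|=\rho}\frac{f(\zeta)}{b(\zeta)(\zeta-z)}\,d\zeta .$$
Letting $\rho\uparrow1$ bounds the norm by $\sigma|b(z)|/(1-z)$. Here $1/(1-z)\le e^h$, and the $j$-th factor of $b(z)$ is
$$\tanh\frac{s-\tau_j}2\le\exp\big(-2e^{-(s-\tau_j)}\big)\le\exp\big(-\tfrac23e^{-h}\big).$$

For the weights, $|b(z)/(z-z_j)|\le1$ and
$$|b'(z_j)|\ge\prod_{i\ne j}|z_j-z_i|=\frac{j!\,(M-1-j)!}{(2M)^{M-1}} .$$
Summing gives $\sum_j|\lambda_j|\le(4M)^{M-1}/(M-1)!\le(4e)^M\le e^{3M}$. ∎

### 3.2 Proof of the upper bounds

*Proof of Theorem 3.1(i) and (ii).* Put $s_*=\ell/\alpha$, and note that $e^\ell\ge4\sigma$. For real $s\le s_*$, the parameter $t(s)$ has margin $\gamma=e^{-\ell}/2$, for which $\kappa\le e^{9\ell}$. Lemma 2.3(iii) gives
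$$\|x-Y(s)\|\le e^{-10\ell}\quad\Longrightarrow\quad\|\mathsf C_{t(s)}^{\,\nu}(x)-Y(s)\|\le e^{-\ell k^\nu}.\tag{3}$$

Fix $h\ge2$ and set
$$M=\Big\lceil\tfrac32e^h(12\ell+h)\Big\rceil,\qquad\nu=\big\lceil\log_k\big(8e^h(12+h)\big)\big\rceil .$$
Then $\ell k^\nu\ge4M$. Call a real number $a$ *solved* if all $M$ values $Y(a+\tau_j)$ are known to within $e^{-4M}$.

*Initialization.* Let $a\le-\alpha^{-1}\log(1024\sigma^4)$. For $s\le a$, the parameter $t(s)$ has margin $1/2$, and
$$512\sigma^3\|Y(s)\|\le512\sigma^4e^{\alpha s}\le\tfrac12 .$$
Starting from $0$, we can therefore solve $a$ with $\lceil\log_2(6M)\rceil$ rounds of corrections.

*Continuation.* Suppose $a$ is solved and $a+h\le s_*$. Apply Lemma 3.4 to $Y(a+\cdot)$ at the points $h+\tau_j\in(0,h]$. The resulting predictions have error at most
$$\sigma e^{-12\ell}+e^{3M}e^{-4M}\le e^{-10\ell}.$$
By (3), a further $\nu$ rounds solve $a+h$.

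*Termination.* Start from the largest admissible point of $s_*-h\mathbb N$. Then $s_*$ is solved after at most
$$\lceil\log_2(6M)\rceil+\nu\Big\lceil\frac{\ell+\log(1024\sigma^4)}{\alpha h}\Big\rceil\tag{4}$$
rounds. Output the approximation $\hat x$ of $Y(s_*)$.

The residual at $Y(s_*)$ is $(1-t(s_*))\|F(Y(s_*))\|\le\varepsilon/2$. The map $I-F$ is bounded by $2\sigma$ on $Y(s_*)+\gamma B$. By the Schwarz lemma, the residual at $\hat x$ is larger by at most $4\sigma e^{-4M}/\gamma\le\varepsilon/2$.

For (i), take $p=1$ and $h=2$ in (4), and use $\alpha\ge2/(\pi\sigma)$. For (ii), note that $\nu/h\to1/\log k$ as $h\to\infty$. Fix a large $h$ and let $\varepsilon\to0$. ∎

All parameters $t(s)$ and all weights used by this method are real. If $F$ is real, every query is real.

### 3.3 Proof of the lower bound

The link $z^k$, written on the strip, is
$$\phi(s)=2\operatorname{artanh}\big(\tanh^k(s/2)\big).$$
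It maps $S$ into $S$ and vanishes to order $k$ at $0$. For real $s\ge0$,
$$\max\{0,s-\log k\}\le\phi(s)\le s.\tag{5}$$
For the nontrivial inequality, let $v=e^{-s}<1/k$. Convexity gives $k\operatorname{artanh}v\le\operatorname{artanh}(kv)$. This says $\big(\frac{1-v}{1+v}\big)^k\ge\frac{1-kv}{1+kv}$, which is $\phi(s)\ge s-\log k$.

*Proof of Theorem 3.1(iii).* Let $\Omega$ be the interior of the convex hull of $\overline{\mathbb D}\cup\{\pm\sigma\}$. In the maximum norm, $B\subset\Omega^n\subset\sigma B$. Let $\psi\colon S\to\Omega$ be conformal with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real and increasing on $\mathbb R$. We claim that
$$\psi'(s)\ge\tfrac12e^{-\alpha s}\qquad(s\ge0).\tag{6}$$

The domain $\Omega$ lies in the sector $|\arg(\sigma-z)|<\alpha\pi/2$. Hence $-\alpha^{-1}\log(1-\psi/\sigma)$ is a self-map of $S$ fixing $0$, and the Schwarz lemma gives $1-\psi(s)/\sigma\ge e^{-\alpha s}$. By convexity, $\Omega$ contains the disc of radius $e^{-\alpha s}$ about $\psi(s)$. The Schwarz lemma for $z\mapsto\tanh((\psi^{-1}(z)-s)/2)$ on that disc proves (6).

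Now set
$$T=N\log k+2,\qquad 1-q=\frac{e^{-\alpha T}}{2\sigma(N+1)},\qquad\varphi=q\,\psi\circ\phi\circ\psi^{-1},\qquad c_1=q\psi(T).$$
Write $c_i=\psi(s_i)$ with $0\le s_i\le T$. By (5), each application of $\phi$ lowers the strip coordinate by at most $\log k$. By (6), each multiplication by $q$ lowers it by at most $2e^{\alpha T}(1-q)\sigma=1/(N+1)$. Hence $s_{N+1}\ge1$, and $c_{N+1}\ge\psi(1)\ge1/6$.

Lemma 2.4 gives a map $F$ on $\Omega^n$ with $\|\hat x-x_\star\|\ge1/6$. Both $F$ and $F/q$ belong to $\mathcal H_\sigma$. Apply Lemma 2.3(ii) to $F/q$ with $t=q$ and $\gamma=1-q$:
$$\|\hat x-F(\hat x)\|\ge\frac{1-q}{12\sigma}\ge\frac{k^{-\alpha N}}{24e^2\sigma^2(N+1)} .$$
Since $24e^2<180$, the proof is complete. ∎

## 4 Optimal complexity with one query per round

Run one query at a time, Theorem 3.1(i) costs $O(\sigma\ell^2)$ queries. On the polydisc, where the hard instances for $\sigma=1$ live, we can remove the extra logarithm.

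**Theorem 4.1.** *There is a method with one Jacobian query per round that, for every $n$, every holomorphic $F\colon\mathbb D^n\to\overline{\mathbb D}^n$ and every $\varepsilon\in(0,1/2]$, reaches $\|\hat x-F(\hat x)\|_\infty\le\varepsilon$ with $O(\log(1/\varepsilon))$ queries. The constant is absolute.*

Together with the proof of Theorem 3.1(iii), this gives the following.

**Corollary 4.2.** *In the oracle model of [1], the dimension-free residual complexity on the polydisc is $\Theta(\log(1/\varepsilon))$ for every fixed $p\ge1$. It is $\Omega(1/\varepsilon)$ for $p=0$.*

In this section, products, quotients, moduli and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is the maximum norm, and $C$ denotes absolute constants. Put $\mu_a(z)=(z-a)/(1-\bar az)$.

The step $\mathsf N_t(x)$ is defined as follows. Take one Newton step from $u=0$ for the equation
$$u-\mu_x\big(tF(\mu_x^{-1}(u))\big)=0,$$
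and apply $\mu_x^{-1}$ to the result. This uses one Jacobian query at $x$. Any other coordinatewise automorphism sending $x$ to $0$ gives the same step, since it differs from $\mu_x$ by a diagonal unitary map.

### 4.1 A norm adapted to the Jacobian

Fix $t\in[0,1)$ and write $y=y(t)$. For $s\in\mathbb D$, define
$$t_s=t+(1-t)s,\qquad g_s=\mu_y\circ(t_sF)\circ\mu_y^{-1},\qquad g=g_0 .$$
Let $A=Dg(0)$, $P=(|A_{ij}|)$ and $\beta=\mathbf 1-P\mathbf 1$. Inequality (1), applied to $tF_i$ at $y$, gives
$$\beta\ge\frac{1-t}{1-|y|^2}>0 .$$
(This is trivial for $t=0$.) The $i$-th coordinate of $\mu_y$ has Lipschitz constant at most $4/(1-|y_i|^2)$ on $\mathbb D$. Consequently
$$|g_s-g|\le4|s|\beta\quad\text{on }\mathbb D^n.\tag{7}$$

For a fixed row $i$, choose the index $j$ with probability $P_{ij}$, and no index with probability $\beta_i$. Set $Z(h)=(A_{ij}/|A_{ij}|)h_j$ if $j$ is chosen, and $Z(h)=0$ otherwise. The mean of $Z(h)$ is $(Ah)_i$, and its variance is the $i$-th coordinate of
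$$V(h)=P|h|^2-|Ah|^2 .$$

Define two norms, one for residuals and one for errors:
$$\|e\|_t=\big\|(I-P)^{-1}|e|\big\|,\qquad[h]_t=\|h-Ah\|_t .$$
They satisfy
$$\|h\|\le[h]_t,\qquad\|\beta\|_t=1,\qquad\|V(h)\|_t\le2[h]_t^2 .\tag{8}$$
The first follows from the Neumann series, and the second from the definition of $\beta$. For the third, apply the nonnegative matrix $(I-P)^{-1}$ to
$$0\le V(h)\le2\|h\|\,|h-Ah|-(I-P)|h|^2 .$$

**Lemma 4.3.** *There is an absolute constant $K\ge1$ such that*
$$|g(h)-Ah|\le K\big(V(h)+\|h\|^2\beta\big)\qquad(\|h\|\le1/4).$$

*Proof.* Fix $i$, and rotate the variables so that row $i$ of $A$ is nonnegative. Suppose first that $u$ has unimodular entries. The function $f(\zeta)=g_i(\zeta u)/\zeta$ is bounded by one, so the Schwarz–Pick lemma gives $|f(1/2)-f(0)|\le1-|f(0)|^2$. Hence
$$|g_i(u/2)-(Au/2)_i|\le1-|(Au)_i|^2=\beta_i+V(u)_i .$$

Now take $u(\omega)=(\omega+2h)/(1+2\bar h\omega)$ for $|\omega|\le1$, so that $u(0)/2=h$. For $|\omega|=1$, the scalar map $L(z)=(\omega+2z)/(1+2\bar z\omega)$ is unimodular and $8$-Lipschitz on $|z|\le1/4$. Moreover, $Z(u(\omega))=L(Z(h))$ outside an event of probability $\beta_i$. Thus $V(u(\omega))_i\le128V(h)_i+2\beta_i$.

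The maximum principle in $\omega$ gives $|g_i(h)-(Ah)_i|\le C(V(h)_i+\beta_i)$. Apply this to $\zeta h$ for $|\zeta|\le1/(4\|h\|)$. The function $g_i(\zeta h)-\zeta(Ah)_i$ has a double zero at $\zeta=0$, so the Schwarz lemma gives the stated bound at $\zeta=1$. ∎

**Lemma 4.4.** *There is an absolute constant $s_0>0$ such that $\|e\|_{t_s}\le5\|e\|_t$ for all $e$ and all $0\le s\le s_0$.*

*Proof.* Assume $e\ge0$ and $\|e\|_t=1$. Put
$$v=(I-P)^{-1}e,\qquad c=\frac1{24K},\qquad s_0=\frac{c^2}{32},\qquad r=c\sqrt{\mathbf 1+v}.$$
Let $|z|\le r$. Both $|g(z)|$ and $|Az|$ are at most $\|z\|$, and $2K\|z\|\le1$. Lemma 4.3 gives
$$|g(z)|^2\le|Az|^2+2K\|z\|\big(V(z)+\|z\|^2\beta\big)\le P|z|^2+6Kc^3\beta .$$
Since $Pr^2=r^2-c^2(\beta+e)$, inequality (7) yields
$$|g_s(z)|^2\le r^2-c^2(\beta+e)+(6Kc^3+8s)\beta\le r^2-c^2e=:\tilde r^{\,2}.$$
Here $\tilde r\ge c$ and $r-\tilde r\ge ce/3$.

The fixed point of $g_s$ is $a=\mu_y(y(t_s))$. The Schwarz–Pick lemma for the path $y(\cdot)$ gives $\|a\|\le s<c$. The matrix $P'$ associated with $t_s$ has entries
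$$P'_{ij}=|\partial_jg_{s,i}(a)|\,\frac{1-|a_j|^2}{1-|a_i|^2}.$$
Let $\xi=(r-|a|^2/r)/(1-|a|^2)$, so that $0\le\xi\le\sqrt2c$. Inequality (1) gives
$$P'\xi\le\frac{\tilde r-|a|^2/\tilde r}{1-|a|^2}\le\xi-\frac{ce}3 .$$
Therefore $(I-P')^{-1}e\le3\xi/c\le5$. ∎

### 4.2 Proof of the complexity upper bound

Measure the distance to the path by $E_t(x)=[\mu_{y(t)}(x)]_t$.

**Lemma 4.5.** *There are absolute constants $\theta_0,C_0>0$ with the following property. If $0<\theta\le\theta_0$, $E_t(x)\le\theta$ and $0\le s\le\theta$, then $\mathsf N_{t_s}(x)$ is well defined and*
$$E_{t_s}(\mathsf N_{t_s}(x))\le C_0\theta^2 .$$

*Proof.* Write $\mu_y(x)=\theta b$ with $[b]_t\le1$. For $[u]_t,|\lambda|,|\zeta|<1/10$, define
$$\chi_\lambda(u)=\frac{u+\lambda b}{1+\lambda\bar bu},\qquad\Phi(u,\lambda,\zeta)=u-\chi_{-\lambda}\big(g_\zeta(\chi_\lambda(u))\big).$$
The map $\Phi$ is holomorphic, $\chi_{-\lambda}$ is the inverse of $\chi_\lambda$, and $h=\chi_\lambda(u)$ satisfies $\|h\|<1/4$.

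*Step 1: $\|\Phi\|_t\le C$.* The scalar function $f(u,b)=(u+\lambda b)/(1+\lambda\bar bu)$ has uniformly bounded real derivatives up to order two on $\{|u|\le1/10,\ |b|\le1\}$. It vanishes at the origin, and $f(\omega u,\omega b)=\omega f(u,b)$ for $|\omega|=1$. Thus $Z(h)=f(Z(u),Z(b))$. Expanding $f$ at the mean gives
$$|Ah-f(Au,Ab)|\le C\big(V(u)+V(b)\big).$$
We also have $|h-f(Au,Ab)|\le C(|u-Au|+|b-Ab|)$, so (8) gives $[h]_t\le C$. By (7) and Lemma 4.3,
$$|\Phi|\le C|h-g_\zeta(h)|\le C\big(|h-Ah|+V(h)+\beta\big).$$
Another use of (8) proves the claim.

*Step 2: the Newton step.* Give $u$ the norm $[\cdot]_t$ and the values of $\Phi$ the norm $\|\cdot\|_t$. Then $\Phi(0)=0$, and $D_u\Phi(0)=I-A$ is an isometry. By Step 1 and the Cauchy estimates, the first two derivatives of $\Phi$ are bounded by absolute constants on the ball of half the radius.

Put $\Psi(u)=\Phi(u,\theta,s)$. For small $\theta_0$, we have $\|\Psi(0)\|_t\le C\theta$, and $D\Psi$ is within $1/2$ of $I-A$ on a ball of absolute radius. The contraction principle gives a zero $u_*$ with $[u_*]_t\le C\theta$. By Taylor's formula, the Newton iterate $u^+$ from $0$ satisfies $[u^+-u_*]_t\le C\theta^2$. Hence $\|\Psi\|_t\le C\theta^2$ on the segment from $u_*$ to $u^+$.

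The automorphism $\mu_y^{-1}\circ\chi_\theta$ sends $0$ to $x$. It therefore sends $u^+$ to $\mathsf N_{t_s}(x)$, and it sends $u_*$ to $y(t_s)$.

*Step 3: recentering.* Let $g'$ be the map $t_sF$ in the chart centered at $y(t_s)$. The change from $u$ to this chart is $\mu_{u_*}$ up to phases, so it is coordinatewise $C$-Lipschitz. The segment becomes a curve starting at $0$. By Lemma 4.4, every point $h'$ of this curve satisfies $\|h'-g'(h')\|_{t_s}\le C\theta^2$.

As long as $[h']_{t_s}\le1/4$, Lemma 4.3 and (8), applied at $t_s$, give
$$[h']_{t_s}\le C\theta^2+3K[h']_{t_s}^2 .$$
For small $\theta_0$, continuity forces $[h']_{t_s}\le2C\theta^2$ along the whole curve. ∎

*Proof of Theorem 4.1.* Fix $\theta=\min\{\theta_0,1/(2C_0),1/2\}$. Start at $t=0$ and $x=0=y(0)$, and repeat
$$t\leftarrow t+(1-t)\theta,\qquad x\leftarrow\mathsf N_t(x).$$
Lemma 4.5 preserves $E_t(x)\le\theta$. After $O(\log(1/\varepsilon))$ steps, $1-t\le\varepsilon/2$.

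Now keep $t$ fixed. By Lemma 4.5 with $s=0$, each further step at least halves $E_t(x)$. After $O(\log(1/\varepsilon))$ more steps, $E_t(x)\le\varepsilon/8$. By (8) and the Schwarz lemma, both $x$ and $tF(x)$ are within $2E_t(x)$ of $y(t)$. Hence $\|x-F(x)\|\le4E_t(x)+1-t\le\varepsilon$. ∎

## 5 Complexity for real contractive maps

We return to the setting of [1]. Give $\mathbb R^n$ the Euclidean norm or the maximum norm. Let $\mathcal T_{q,w}$ be the class of $q$-contractions of $\mathbb R^n$ that extend to holomorphic self-maps of the tube
$$T_w=\{x\in\mathbb C^n:\|\operatorname{Im}x\|<w\}.$$

Suppose a holomorphic self-map $f$ of the strip $|\operatorname{Im}z|<w$ is real on $\mathbb R$. The Schwarz–Pick lemma gives
$$|\operatorname{Im}f(z)|\le|\operatorname{Im}z|,\qquad|f'|\le1\ \text{ on }\mathbb R.\tag{9}$$
Indeed, the hyperbolic distance to $\mathbb R$ increases with $|\operatorname{Im}z|$, and the hyperbolic density is constant along $\mathbb R$.

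Thus coordinatewise applications of $f$ preserve the tube, as do real nonexpansive affine maps and compositions of such maps. Softplus, $\tau\log(1+e^{z/\tau})$, is an example with $w=\pi\tau$. In the maximum norm, soft maxima and soft minima at temperature $\tau$ are also allowed, with $w=\pi\tau/2$, because the right half-plane is closed under addition.

**Theorem 5.1.** *Let $R\ge w$ and $0<\varepsilon\le1/4$. Consider the task of finding $\hat x$ with $\|\hat x-x_\star\|\le\varepsilon R$, for $F\in\mathcal T_{q,w}$ with $\|x_\star\|\le R$.*

(i) *In the Euclidean norm, $O\big((R/w)^{2/3}\log^3\frac{R}{w\varepsilon(1-q)}\big)$ Jacobian queries at real points suffice.*

(ii) *In the maximum norm, $O\big(R/w+\log\frac1{\varepsilon(1-q)}\big)$ such queries suffice.*

(iii) *For every $p$ there is a $c_p>0$ such that no order-$p$ method, of any batch size, solves the task in all dimensions with*
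$$1\le N\le c_p\min\{(1-q)^{-1},(R/w)^a\}$$
*rounds. Here $a=2/3$ for the Euclidean norm and $a=1$ for the maximum norm.*

The better of Picard iteration and these methods is therefore optimal up to logarithms.

For comparison, the $p$-th derivative of such a map is $O_p(w^{-p})$-Lipschitz. The higher-order bound of [2] for residual $\delta$ then reads $\widetilde O\big((R/w)^{2p/(3p+2)}(R/\delta)^{2/(3p+2)}\big)$. Part (i) attains the limiting exponents as $p\to\infty$ with Jacobians alone.

### 5.1 An invariant convex domain

**Lemma 5.2.** *Let $F$ be a Euclidean contraction that extends to a holomorphic self-map of $T_w$. Given $z\in\mathbb R^n$ and $0<\delta\le w/8$, a point with residual at most $\delta$ can be found with*
$$O\Big(\Big(1+\frac{\|z-x_\star\|}w\Big)\log^2\frac{w+\|z-x_\star\|}\delta\Big)$$
*Jacobian queries at real points. The distance $\|z-x_\star\|$ need not be known.*

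*Proof.* Suppose first that we know some $\rho\ge\max\{w,\|z-x_\star\|\}$. Put $r=\tanh(\pi\rho/2w)>1/2$ and
$$Q=\{f(r):\ f\colon\mathbb D\to T_w\text{ holomorphic},\ f(0)=x_\star\}.$$
The set $Q$ is convex, and $F(Q)\subset Q$.

Linear maps $f$ show that $Q$ contains the complex ball of radius $w/2$ about $x_\star$. The maps $f(\zeta)=x_\star+\frac{4w}\pi\operatorname{artanh}(\zeta)v$, with $v$ real and $\|v\|\le1$, show that it contains the real ball of radius $2\rho$ about $x_\star$. In particular $2z-x_\star\in Q$. By convexity, $z+(w/4)B\subset Q$.

For every real unit vector $u$, the Schwarz lemma gives
$$|u^\top(f(r)-x_\star)|\le\tfrac{4w}\pi\operatorname{artanh}r=2\rho .$$
Hence $\|f(r)-x_\star\|\le2\sqrt2\rho$, and $Q\subset z+4\rho B$. After translation and scaling, the restriction of $F$ to the interior of $Q$ belongs to $\mathcal H_{16\rho/w}$. Theorem 3.1(i) then uses $O((\rho/w)\log^2(\rho/\delta))$ real queries.

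If $\rho$ is unknown, try $\rho=w,2w,4w,\dots$ and test the residual after each run. A run with a wrong guess is still well defined, since $I-tDF(x)$ is invertible for real $x$ and $t\in[0,1]$. The costs sum geometrically. ∎

### 5.2 Proof of the complexity bounds

*Proof of Theorem 5.1(i).* Put $\nu=\lceil(R/w)^{2/3}\rceil$ and $\Lambda=\log\frac R{w\varepsilon(1-q)}$. For $0<\eta\le1/2$, let $G_\eta(x)=x-F(x)+\eta x$. This map is $\eta$-strongly monotone and $3$-Lipschitz. By monotonicity of $I-F$, its zero has norm at most $R$.

A *phase* starts from a point $z_0$ with $\|G_\eta(z_0)\|\le4\eta R$. Initially we take $\eta=1/2$ and $z_0=0$. Let $\lambda=1/(\nu\eta)$ and $J=(I+\lambda G_\eta)^{-1}$.

*Exact iterates.* Let $z_{j+1}=Jz_j$ and $\Delta_j=z_{j+1}-z_j=-\lambda G_\eta(z_{j+1})$. The resolvent $J$ is firmly nonexpansive and $(1+1/\nu)^{-1}$-Lipschitz. Hence
$$\|\Delta_0\|\le\frac{4R}\nu,\qquad\|\Delta_j\|^2+\|\Delta_j-\Delta_{j-1}\|^2\le\|\Delta_{j-1}\|^2,\qquad\|G_\eta(z_{3\nu+1})\|\le\frac{\eta R}2 .$$
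Telescoping and the Cauchy–Schwarz inequality give
$$\|\Delta_0\|+\sum_{j=1}^{3\nu}\|\Delta_j-\Delta_{j-1}\|\le\frac{11R}{\sqrt\nu}\le11\nu w.\tag{10}$$

*Computed iterates.* For real $z$, the point $Jz$ is the fixed point of
$$x\mapsto\frac{z+\lambda F(x)}{1+\lambda+\lambda\eta}.$$
This map preserves $T_w$ and has contraction factor at most $\lambda/(1+\lambda)$.

Set $\delta=\eta w/(32\nu)$ and $\tilde z_{-1}=\tilde z_0=z_0$. Compute $\tilde z_{j+1}$ to within $\delta$ of $J\tilde z_j$ by Lemma 5.2, with starting point $2\tilde z_j-\tilde z_{j-1}$ and residual tolerance $\delta/(1+\lambda)$. Then $\|\tilde z_j-z_j\|\le4\nu\delta$ throughout the phase. Each starting distance exceeds the corresponding term of (10) by at most $16\nu\delta\le w$. The phase therefore costs $O(\nu\Lambda^2)$ queries, provided $\eta\ge\varepsilon(1-q)/6$.

*Successive phases.* The last point $\tilde z=\tilde z_{3\nu+1}$ satisfies $\|G_\eta(\tilde z)\|\le\eta R$. Strong monotonicity gives $\|\tilde z\|\le2R$. It follows that $\|G_{\eta/2}(\tilde z)\|\le2\eta R$, so $\tilde z$ can start the phase with parameter $\eta/2$. It also follows that $\|\tilde z-x_\star\|\le3\eta R/(1-q)$. We stop after the first phase with $3\eta\le\varepsilon(1-q)$. There are $O(\Lambda)$ phases. ∎

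*Proof of Theorem 5.1(ii).* The coordinatewise map $\Theta(x)=\tanh(\pi x/4w)$ takes $T_w$ onto $\mathbb D^n$. Apply the method of Theorem 4.1 to $\tilde F=\Theta\circ F\circ\Theta^{-1}$ with tolerance
$$\varepsilon'=\tfrac13\varepsilon(1-q)e^{-\pi R/w}.$$
All queries are real, and their number is as claimed.

The set $\{z:\|\mu_{\Theta(x_\star)}(z)\|\le\tanh(\pi R/4w)\}$ is compact, convex and invariant under $\tilde F$, and it contains $0$. It is therefore invariant under $t\tilde F$ for $t\in[0,1)$, so it contains $y(t)$. Hence
$$\|y(t)\|\le\tanh(\pi R/2w)\le1-e^{-\pi R/w}.$$
By the proof of Theorem 4.1, the output $z$ and its image $\tilde F(z)$ lie within $\varepsilon'$ of $y(t)$. On that neighborhood, $\Theta^{-1}$ is $3we^{\pi R/w}$-Lipschitz. Thus $\hat x=\Theta^{-1}(z)$ has residual at most $\varepsilon(1-q)w$, and its error is at most $\varepsilon R$. ∎

*Proof of Theorem 5.1(iii).* Use the chain (2) with $m=2N$ and
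$$\varphi(z)=q\,\frac{2w}\pi\,\phi\Big(\frac{\pi z}{2w}\Big).$$
By (9), the chain belongs to $\mathcal T_{q,w}$ in the corresponding norm. Take $c_1=R/\sqrt{2N}$ in the Euclidean version and $c_1=R$ in the maximum-norm version.

Let $b=\frac{2w}\pi\log k$. By (5), $\max\{0,qc_i-b\}\le c_{i+1}\le c_i$, so $\|x_\star\|\le R$. If $c_p$ is small enough, then $2N(1-q)\le1/4$ and $2Nb\le c_1/4$. Hence $c_i\ge c_1/2$ for all $i\le2N$. Lemma 2.4 gives $\|\hat x-x_\star\|\ge R/(2\sqrt2)>\varepsilon R$. ∎

## 6 Conclusion

For holomorphic self-maps, a round of order-$p$ queries is worth $\log(p+1)$ in hyperbolic distance. We turned this into the exact minimax error on balls and the exact residual rate on convex domains. For real contractions that preserve a tube, the obstruction of Jang and Ryu lasts for about $(R/w)^{2/3}$ queries in the Euclidean norm. Beyond that point, Jacobians make the dependence on the contraction factor and the accuracy polylogarithmic.

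Three gaps remain. With one query per round on a general convex domain, our bounds are $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$, and we close this gap only for the polydisc. The Euclidean bounds of Theorem 5.1 differ by logarithmic factors. Finally, the lower bounds cover deterministic methods only: a holomorphic link vanishes only at isolated points, so a random query detects it, and a randomized lower bound would need another way to hide the chain.
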